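\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\range}{range}

\title{Limits on Reducing the Matrix Order\\ beyond Affine Facial Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine facial reduction (affine FR) turns a semidefinite relaxation of a binary program in $n$ variables into a no-weaker relaxation of matrix order $d+1$, where $d$ is the dimension of the linear programming relaxation. We ask how much further the order can be lowered if extra variables and several semidefinite blocks are allowed. The new formulation must be valid and no weaker for every quadratic objective, and each linear inequality counts as a block. We prove that if the program has at least $2^d/n^{O(1)}$ feasible points, then every such formulation with $N$ blocks has a block of order at least $d-O(\log(nN))$. Branching lowers the order by $t$ using $2^t$ blocks and the original linear constraints, so the logarithmic term is necessary. For the set of all assignments of $q$ labels to $m$ items, the saving is $O(q\log(mN))$, and the factor $q$ is necessary. For the quadratic assignment problem of size $m$, the classical order $(m-1)^2+1$ is asymptotically optimal among formulations with $2^{o(m)}$ blocks. The lower bounds use no complexity assumption.
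\end{abstract}

\section{Introduction}

Semidefinite programming (SDP) gives strong bounds for binary optimization problems with quadratic objectives, such as graph partitioning \cite{WZ} and quadratic assignment \cite{ZKRW}. The cost of computing these bounds depends heavily on the order of the matrix variable, and much of SDP preprocessing aims to lower it.

Facial reduction \cite{BW} does so by confining the matrix variable to a face of the positive semidefinite cone. Practical versions include partial FR \cite{PP} and Sieve-SDP \cite{ZPT}. Hu and Yang \cite{HY} introduced \emph{affine FR} for a binary feasible set $F$ with linear programming (LP) relaxation $P$. It produces a matrix variable of order $r_A=\dim P+1$. They proved that, on the Shor relaxation, this order is no larger than those obtained by Sieve-SDP and by two variants of partial FR. Further methods for identifying faces appear in \cite{HSX,HX}.

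No face containing the lifted feasible points has order below $\dim F+1$. Affine FR, however, is not required to return an equivalent problem: its output only has to be valid and no weaker than its input. Many operations other than restriction to a face meet this requirement. One may add variables and cuts, or replace one large matrix by many small ones. With enough linear inequalities no matrix is needed at all, because the lifted feasible points span a polytope. We therefore ask how far below $r_A$ the order can go when the number $N$ of blocks is limited.

We give three answers, all for formulations that serve every quadratic objective. First, for every feasible binary program with $d=\dim P\geq1$, the largest block has order
\[
k\;\geq\; r_A-3.42\log_2(dN)-1.71\log_2\bigl(2^d/|F|\bigr)-3.5 .
\]
Branching attains $k=r_A-t$ with $2^t$ blocks and the original linear constraints. Hence, when $|F|\geq 2^d/n^{O(1)}$, a polynomial number of blocks improves on affine FR by at most $O(\log n)$. Second, we extend the bound to assignment constraints with $q$ labels, where the possible saving grows linearly in $q$. Third, we show that the order $(m-1)^2+1$ of \cite{ZKRW} for quadratic assignment cannot be lowered by a constant fraction without $2^{\Omega(m)}$ blocks.

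The closest earlier results are those of Fawzi and Parrilo \cite{FP} and Song and Parrilo \cite{SP}. For $F=\{0,1\}^n$, their arguments force superpolynomially many blocks only for orders $O(\log n)$ and $o(n/\log n)$, respectively. Our bound does so whenever $k\le n-\omega(\log n)$, and by branching this range cannot be enlarged. Subsection~\ref{sec:compare} gives a fuller comparison.

\paragraph{Notation.}
We write $[m]=\{1,\ldots,m\}$, and $\e$ for the base of the natural logarithm. The symmetric and the positive semidefinite matrices of order $k$ form the sets $\Sym^k$ and $\Sym^k_+$. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. For $x\in\R^n$ we put $\tilde x=(1,x)\in\R^{n+1}$. Elements of $[q]^m$ are called \emph{words}. For a word $w$ and a real $m\times q$ matrix $a$, we put
\[
a(w):=\sum_{i=1}^m a_{i,w_i}.
\]
The \emph{incidence matrix} of $w$ is $\sum_i E_{i,w_i}$.

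\section{Preliminaries}

\subsection{SDP relaxations and affine FR}

Let $P\subseteq[0,1]^n$ be a polyhedron, and assume that $F=P\cap\{0,1\}^n$ is nonempty. The lifted feasible set is $F_1=\{\tilde x\tilde x^T\mid x\in F\}$. An \emph{SDP relaxation} of $F$ is a set $L\cap\Sym^{n+1}_+$, where $L$ is a polyhedron containing $F_1$.

Let $d=\dim P$, and let the columns of $V$ be a basis of the span of $\{\tilde x\mid x\in\aff P\}$. Affine FR \cite{HY} replaces the relaxation by
\begin{equation}\label{eq:afr}
L\cap\{VRV^T\mid R\in\Sym^{r_A}_+\},\qquad r_A=d+1 .
\end{equation}
This set contains $F_1$ and is contained in the original relaxation.

\subsection{Block formulations}

A \emph{block formulation} of $F$ with $N\geq1$ blocks is a set
\[
\RR=\{Y(z)\mid z\in\R^p,\ B_1(z)\succeq0,\ldots,B_N(z)\succeq0\},
\]
where $Y:\R^p\to\Sym^{n+1}$ and $B_b:\R^p\to\Sym^{k_b}$ are affine maps, such that
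\begin{equation}\label{eq:sandwich}
F_1\subseteq\RR\subseteq\Sym^{n+1}_+ .
\end{equation}
Its \emph{order} is $k=\max_b k_b$. Three comments explain the scope of this definition.

\begin{itemize}
\item \textbf{Size.} A linear inequality is a block of order one. Linear equations can be eliminated and are not counted. We do not restrict the number of variables, the coefficients, or the time needed to construct the formulation. Slater's condition is not assumed.
\item \textbf{Strength.} Suppose that, for every linear objective in $Y$, minimizing over $\RR$ gives a bound no weaker than that of some SDP relaxation. The objectives $u^TYu$ then show that $\RR\subseteq\Sym^{n+1}_+$. Thus \eqref{eq:sandwich} holds for every valid, no-weaker replacement of any SDP relaxation.
\item \textbf{Independence of the objective.} Like \eqref{eq:afr}, the set $\RR$ serves all quadratic objectives in $x$. Reductions that use the sparsity or symmetry of one particular objective are outside the definition.
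\end{itemize}

\subsection{Branching}

Our upper bounds come from the standard disjunctive construction \cite{Balas}.

\begin{lem}\label{lem:branch}
Suppose that $F\subseteq H_1\cup\cdots\cup H_K$, where each $H_b$ is a nonempty affine subset of $\aff P$. For every SDP relaxation $L\cap\Sym^{n+1}_+$, there is a block formulation contained in \eqref{eq:afr} whose blocks are the linear inequalities of $L$ and $K$ blocks of orders $\dim H_b+1$.
\end{lem}
\begin{proof}
Let the columns of $V_b$ be a basis of the span of $\{\tilde x\mid x\in H_b\}$, and put
\[
\RR=L\cap\Bigl\{\sum_{b=1}^K V_bR_bV_b^T\;\Bigm|\;R_1,\ldots,R_K\succeq0\Bigr\}.
\]
If $x\in F\cap H_b$, then $\tilde x\tilde x^T$ is obtained with a single nonzero $R_b$. Every member of $\RR$ is positive semidefinite with range inside $\range V$, so it belongs to \eqref{eq:afr}.
\end{proof}

\section{Staircases}\label{sec:stair}

This section reduces the problem to a counting question about words and integer weights.

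\subsection{From blocks to staircases}

Let $m\geq1$, $q\geq2$ and $\emptyset\neq\X\subseteq[q]^m$. We say that $F$ \emph{encodes} $\X$ if there is an affine map $\chi:\R^n\to\R^{m\times q}$ such that, for every $w\in\X$, some point $x(w)\in F$ is mapped to the incidence matrix of $w$. Let $\A$ be the set of $m\times q$ matrices with entries in $[m]$. For $a\in\A$, the number $a(w)$ takes at most $m^2$ values.

A \emph{staircase of length $\ell$} in a set $S\subseteq\A\times\X$ consists of pairs $(a^1,w^1),\ldots,(a^\ell,w^\ell)\in S$ and a final word $w^{\ell+1}\in\X$ such that
\begin{equation}\label{eq:stair}
a^s(w^s)-a^s(w^{s'})=1\qquad\text{for all }1\le s<s'\le\ell+1 .
\end{equation}

\begin{ex}\label{ex:stair}
Let $m\geq2$ and $\X=[2]^m$. For $s\in[m]$, let $w^s$ have the letter $2$ in position $s$ and the letter $1$ elsewhere, and let $a^s$ be the all-ones matrix plus $E_{s2}$. With the final word $(1,\ldots,1)$, these pairs form a staircase of length $m$.
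\end{ex}

The next lemma follows the ranges of the blocks, an idea that comes from \cite{FP,Fawzi,Averkov}.

\begin{lem}\label{lem:cover}
Suppose that $F$ encodes $\X$ and has a block formulation of order $k$ with $N$ blocks. Then there is a set $S\subseteq\A\times\X$ with $|S|\geq|\A||\X|/N$ that contains no staircase of length greater than $k$.
\end{lem}
\begin{proof}
For each $w\in\X$, fix a feasible $z(w)$ such that $Y(z(w))=\tilde x(w)\tilde x(w)^T$. Put $U_b(w)=\range B_b(z(w))$. For a pair $(a,w)\in\A\times\X$, let
\[
Z=\{v\in\X\mid a(v)=a(w)-1\}.
\]
We claim that, if $Z\neq\emptyset$, then some block $b$ satisfies
\begin{equation}\label{eq:sep}
U_b(w)\not\subseteq\sum_{v\in Z}U_b(v).
\end{equation}

Suppose not, and let $\bar z$ be the average of $z(v)$ over $v\in Z$. The range of $B_b(\bar z)$ is the right-hand side of \eqref{eq:sep}. Hence, for a small $\varepsilon\in(0,1)$, we have $B_b(\bar z)-\varepsilon B_b(z(w))\succeq0$ for all $b$. The affine combination
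\[
z'=\frac{\bar z-\varepsilon z(w)}{1-\varepsilon}
\]
is therefore feasible. Choose $u\in\R^{n+1}$ with $u^T\tilde x=\langle a,\chi(x)\rangle-a(w)+1$ for all $x$. This function equals $1$ at $x(w)$ and vanishes at $x(v)$ for $v\in Z$. Thus $u^TY(z')u=-\varepsilon/(1-\varepsilon)<0$, which contradicts \eqref{eq:sandwich} and proves the claim.

Assign each pair with $Z\neq\emptyset$ to a block satisfying \eqref{eq:sep}. Assign the remaining pairs arbitrarily; they occur in no staircase. Let $b$ be a block that receives the most pairs, and let $S$ be the set of these pairs. Given a staircase of length $\ell$ in $S$, consider the subspaces
\[
\sum_{s'\geq s}U_b(w^{s'})\subseteq\R^{k_b},\qquad s=1,\ldots,\ell+1 .
\]
By \eqref{eq:stair} and \eqref{eq:sep}, they decrease strictly. Hence $\ell\le k_b\le k$.
\end{proof}

\begin{remark}
As in Saunderson's extension \cite{Saunderson} of \cite{Averkov}, semidefinite blocks may be replaced by closed convex cones that have no chain of more than $k+1$ nonempty faces. In the proof, replace each sum of ranges by the smallest face containing the corresponding points. Their average lies in the relative interior of that face, so $z'$ is again feasible. All our lower bounds therefore hold for such cones. For instance, a second-order cone of any dimension counts as a block of order two.
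\end{remark}

\subsection{Raising one weight}

The set $S$ in Lemma~\ref{lem:cover} can avoid any single staircase, such as the one in Example~\ref{ex:stair}. We will build staircases inside $S$ by increasing individual weights by one. The following lemma shows that this can usually be done without leaving $S$.

Let $(a,w)\in S$, $I\subseteq[m]$ and $i\notin I$. We say that row $i$ of $(a,w)$ is \emph{stuck modulo $I$} if there is no pair $(a',w)\in S$ such that $a'-a-E_{i,w_i}$ vanishes outside the rows in $I$.

\begin{lem}\label{lem:raise}
Let $S\subseteq\A\times\X$. For $(a,w)\in S$, let $\sigma(a,w)$ be the number of rows $i$ that are stuck modulo $\{1,\ldots,i-1\}$. Then
\[
\sum_{(a,w)\in S}2^{\sigma(a,w)}\le\e\,|\A||\X| .
\]
The same bound holds for any other ordering of the rows.
\end{lem}
\begin{proof}
Fix $w$ and all entries $a_{ij}$ with $j\neq w_i$. Write $\alpha_i=a_{i,w_i}$, and let $T\subseteq[m]^m$ be the set of vectors $\alpha$ for which $(a,w)\in S$.

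For $\alpha\in T$, let $D_i$ be the set of $i$-th entries of those vectors in $T$ that agree with $\alpha$ in positions $i+1,\ldots,m$. Put $g_i=2$ if $\alpha_i+1\notin D_i$, and $g_i=1$ otherwise. If $\alpha_i+1\in D_i$, then row $i$ is not stuck modulo $\{1,\ldots,i-1\}$. Hence $2^{\sigma(a,w)}\le\prod_i g_i$.

The factor $g_i$ depends only on $\alpha_i,\ldots,\alpha_m$. For fixed $\alpha_{i+1},\ldots,\alpha_m$,
\[
\sum_{\alpha_i\in D_i}g_i=|D_i|+|(D_i+1)\setminus D_i|=|D_i\cup(D_i+1)|\le m+1 .
\]
Summing over $\alpha_1$, then $\alpha_2$, and so on gives $\sum_{\alpha\in T}\prod_i g_i\le(m+1)^m\le\e\,m^m$. There are $|\X||\A|/m^m$ choices of the fixed data, which proves the bound. The last statement follows by relabeling the rows.
\end{proof}

\section{Bounds on the Matrix Order}

We now state the main results. In each theorem, part 1 is a lower bound for all block formulations. Part 2 is a construction that applies to every SDP relaxation $L\cap\Sym^{n+1}_+$. The constructed formulation is contained in \eqref{eq:afr}, and it consists of the stated blocks together with the linear constraints of $L$.

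\begin{thm}\label{thm:binary}
Let $F=P\cap\{0,1\}^n$ be nonempty, and let $d=\dim P\geq1$.
\begin{enumerate}
\item Every block formulation of $F$ of order $k$ with $N$ blocks satisfies
\[
(3/2)^{d-k}\le\e\,d^2N^2\,\frac{2^d}{|F|}.
\]
In particular, $k\geq r_A-3.42\log_2(dN)-1.71\log_2(2^d/|F|)-3.5$.
\item For every integer $0\le t\le d$, it suffices to use $2^t$ blocks of order $r_A-t$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:labels}
Let $m\geq1$ and $q\geq2$, and let $F$ be a nonempty set of binary $m\times q$ matrices with exactly one nonzero entry in each row.
\begin{enumerate}
\item Every block formulation of $F$ of order $k$ with $N$ blocks satisfies
\[
k\geq m(q-1)-(2q-1)\ln\Bigl(\e\,m^2N^2\,\frac{q^m}{|F|}\Bigr).
\]
\item Suppose that $P\subseteq\{x\geq0\mid x\ones=\ones\}$. For every integer $0\le t\le m$, it suffices to use at most $2^t$ blocks of order at most $m(q-1)+1-t\lfloor q/2\rfloor$.
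\end{enumerate}
\end{thm}

\begin{thm}\label{thm:qap}
Let $P$ be the set of doubly stochastic $m\times m$ matrices, so that $F$ is the set of permutation matrices and $r_A=(m-1)^2+1$. Let $\theta\in(0,1)$.
\begin{enumerate}
\item There are $c>0$ and $m_0$, depending only on $\theta$, such that for $m\geq m_0$ every block formulation of $F$ with at most $2^{cm}$ blocks has order at least $(1-\theta)m^2$.
\item For $m\geq2$, it suffices to use at most $2^{\lceil\theta m\rceil}$ blocks of order at most $(1-\theta/2)m^2$.
\end{enumerate}
\end{thm}

Table~\ref{tab:summary} summarizes the lower bounds. Theorems~\ref{thm:binary} and~\ref{thm:labels} are proved in Subsection~\ref{sec:count}, and Theorem~\ref{thm:qap} in Subsection~\ref{sec:qap}.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Feasible set & Order after affine FR & Lower bound with $N$ blocks\\
\midrule
$|F|\geq2^d/n^{O(1)}$ & $d+1$ & $r_A-O(\log(nN))$\\
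All labelings of $m$ items by $q$ labels & $m(q-1)+1$ & $r_A-O(q\log(mN))$\\
Permutation matrices & $(m-1)^2+1$ & $(1-o(1))\,r_A$ if $N=2^{o(m)}$\\
\bottomrule
\end{tabular}
\caption{The order produced by affine FR and the lower bounds for block formulations}
\label{tab:summary}
\end{table}

\subsection{Binary and assignment constraints}\label{sec:count}

The main step is a bound on the size of a set without long staircases. Its proof reads the word from the first letter to the last, while Lemma~\ref{lem:raise} reads the weights from the last row to the first. This use of opposite orders is borrowed from direct-sum arguments in communication complexity; see, e.g., \cite{BBCR}.

\begin{lem}\label{lem:count}
Let $\lambda=(2q-1)/(2q-2)$. If $S\subseteq\A\times\X$ contains no staircase of length greater than $k$, then
\[
|S|^2\,\lambda^{m(q-1)-k}\le\e\,m^2\,|\A|^2\,|\X|\,q^m .
\]
\end{lem}
\begin{proof}
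Let $(a,w)\in S$, $i\in[m]$ and $j\in[q]$. A \emph{witness} for $(i,j)$ is a pair $(a',v)\in S$ such that
\begin{enumerate}
\item[(W1)] $v_h=w_h$ for all $h<i$, and $v_i=j$;
\item[(W2)] $a'-a-E_{ij}$ vanishes outside rows $1,\ldots,i-1$;
\item[(W3)] $a(v)=a(w)$.
\end{enumerate}
Let $C_i$ be the set of letters $j$ for which $(i,j)$ has no witness, and define
\[
\beta(a,w)=\sum_{i=1}^m|C_i\setminus\{w_i\}|,\qquad
\gamma(a,w)=|\{i\mid w_i\in C_i\}| .
\]

\emph{Step 1: $\beta(a,w)\geq m(q-1)-k$ for every $(a,w)\in S$.}
List the pairs $(i,j)$ with $j\neq w_i$ that have a witness, in nondecreasing order of $i$. Choose one witness for each, and take $w$ as the final word. We check that this is a staircase.

Let $(a',v)$ be the witness chosen for $(i,j)$, and let $v'$ be any later word in the list, possibly $w$. By (W1), the words $v$ and $v'$ agree before position $i$, and $v_i=j\neq v'_i$. By (W3), $a(v)=a(v')$. It then follows from (W2) that
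\[
a'(v)-a'(v')=a(v)-a(v')+1=1 .
\]
The staircase has length $m(q-1)-\beta(a,w)$, and this is at most $k$.

\emph{Step 2: $\sum_S2^{\gamma}\le\e\,|\A||\X|$.}
If row $i$ is not stuck modulo $\{1,\ldots,i-1\}$, then $(i,w_i)$ has a witness with $v=w$. Hence $\gamma\le\sigma$, and Lemma~\ref{lem:raise} applies.

\emph{Step 3: $\sum_S\lambda^{\beta}2^{-\gamma}\le m^2|\A|\,q^m$.}
Fix $a$ and an integer $c$, and consider the pairs $(a,w)\in S$ with $a(w)=c$. With $c$ in place of $a(w)$ in (W3), the set $C_i$ is a function of $w_1,\ldots,w_{i-1}$ alone, defined for every such prefix. We have $\lambda^\beta2^{-\gamma}=\prod_i f_i$, where
\[
f_i=\begin{cases}\lambda^{|C_i|}&\text{if }w_i\notin C_i,\\[2pt]
\tfrac12\lambda^{|C_i|-1}&\text{if }w_i\in C_i.\end{cases}
\]
For a fixed prefix, the sum of $f_i$ over the $q$ choices of $w_i$ equals $\phi(|C_i|)$, where
\[
\phi(y)=\lambda^y\Bigl(q-y+\frac{y}{2\lambda}\Bigr).
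\]
The function $\phi$ is positive and log-concave on $[0,q]$. Moreover, $\phi(0)=q$ and $\phi(1)=\lambda(q-1)+\frac12=q$. Hence $\phi(y)\le q$ for all $y\in\{0,1,\ldots,q\}$.

Summing over $w_m$, then $w_{m-1}$, and so on gives $\sum_{w\in[q]^m}\prod_if_i\le q^m$. The sum over the words under consideration is no larger. There are at most $m^2|\A|$ relevant choices of $(a,c)$, which proves Step 3.

Finally, Step 1 and the Cauchy--Schwarz inequality give
\[
|S|^2\lambda^{m(q-1)-k}\le\Bigl(\sum_S\lambda^{\beta/2}\Bigr)^2
\le\Bigl(\sum_S\lambda^\beta2^{-\gamma}\Bigr)\Bigl(\sum_S2^\gamma\Bigr).
\]
Steps 2 and 3 complete the proof.
\end{proof}

Combining Lemmas~\ref{lem:cover} and~\ref{lem:count} gives the following.

\begin{cor}\label{cor:words}
If $F$ encodes $\X\subseteq[q]^m$ and has a block formulation of order $k$ with $N$ blocks, then
\[
\Bigl(\frac{2q-1}{2q-2}\Bigr)^{m(q-1)-k}\le\e\,m^2N^2\,\frac{q^m}{|\X|}.
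\]
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Choose a set $T$ of $d$ coordinates such that $x\mapsto x_T$ maps $\aff P$ bijectively onto $\R^d$. Let $\chi(x)$ be the $d\times2$ matrix with rows $(x_i,1-x_i)$ for $i\in T$. Then $F$ encodes a set of $|F|$ words in $[2]^d$, and Corollary~\ref{cor:words} gives the first inequality. The second follows by taking logarithms, since $1/\log_2(3/2)<1.71$ and $1+1.71\log_2\e<3.5$.

For part 2, fix $t$ of the coordinates in $T$ to binary values in all $2^t$ ways. This covers $F$ by affine subsets of $\aff P$ of dimension $d-t$, and Lemma~\ref{lem:branch} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
For part 1, apply Corollary~\ref{cor:words} with $\chi$ the identity, and use $\ln\frac{2q-1}{2q-2}\geq\frac1{2q-1}$.

For part 2, split $[q]$ into two sets of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. In each of the first $t$ rows, choose one of the two sets and require the entries indexed by it to vanish. Each of the $2^t$ choices defines a subset of $\aff P$ that is empty or affine of dimension at most $m(q-1)-t\lfloor q/2\rfloor$. These subsets cover $F$, so Lemma~\ref{lem:branch} applies.
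\end{proof}

\begin{ex}
Let $n$ be even and $P=\{x\in[0,1]^n\mid\ones^Tx=n/2\}$, as in graph bisection. Affine FR lowers the order from $n+1$ to $n$. Since $|F|\geq2^n/(n+1)$, every block formulation has order at least $n-O(\log(nN))$.

More generally, consider partitions of $m$ vertices into $q$ parts of equal size, where $q$ divides $m$. Here $r_A=(m-1)(q-1)+1$. The central multinomial coefficient is the largest one, so $|F|\geq q^m/(m+1)^q$. For fixed $q$, Theorem~\ref{thm:labels} gives $k\geq r_A-O(\log(mN))$.
\end{ex}

\begin{ex}
Some dependence on $|F|$ is unavoidable, even when $\aff P=\aff F$. For $P=\{x\geq0\mid\ones^Tx=1\}$ we have $r_A=n$. However, the convex hull of $F_1$ is a simplex, which is a block formulation with $n$ blocks of order one.
\end{ex}

\subsection{The quadratic assignment problem}\label{sec:qap}

Permutations make up only an $\e^{-m+o(m)}$ fraction of $[m]^m$, so Theorem~\ref{thm:labels} gives no information about them. Fixing a row of a permutation matrix also removes a column, which wastes dimensions. We will instead forbid one entry at a time.

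We use Br\`egman's theorem \cite{Bregman}: a square binary matrix with positive row sums $d_1,\ldots,d_p$ has permanent at most $\prod_i(d_i!)^{1/d_i}$.

\begin{lem}\label{lem:perm}
Let $\Y$ be a set of bijections between two fixed sets of size $p$, with $|\Y|\geq\rho^p\,p!$ for some $\rho>0$. Let $\varepsilon\in(0,1)$. Then, for some
\[
\ell\geq(1-\varepsilon)\rho\,p^2-p(3+\ln p)/\varepsilon,
\]
there are $v^1,\ldots,v^{\ell+1}\in\Y$ and positions $i_1,\ldots,i_\ell$ such that $v^{s'}_{i_s}\neq v^s_{i_s}$ whenever $s<s'\le\ell+1$.
\end{lem}
\begin{proof}
For a nonempty $\Y'\subseteq\Y$, put $y=\e\,p\,|\Y'|^{1/p}$. Let $G$ be the set of entries $(i,v_i)$ used by members $v$ of $\Y'$.

For an integer $1\le g\le p$, the bound $g!\le\e\sqrt g\,(g/\e)^g$ and the inequality $\e^u\le1+2u$ on $[0,1]$ give
\[
(g!)^{1/g}\le(g+2+\ln p)/\e .
\]
Apply Br\`egman's theorem to the binary matrix with support $G$, and then the inequality between the arithmetic and geometric means. This gives $y\le|G|+p(2+\ln p)$. With $K=p(3+\ln p)$, we obtain $|G|-p\geq y-K$.

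Suppose that $y\geq K/\varepsilon$, so that $|G|>p$. Some entry of $G$ is used by at most a fraction $p/|G|$ of the members of $\Y'$. Delete these members. The remaining set is nonempty, and its value $y'$ satisfies
\[
y'\geq y\Bigl(1-\frac p{|G|}\Bigr)^{1/p}
\geq y\exp\Bigl(-\frac1{|G|-p}\Bigr)
\geq y-\frac y{y-K}
\geq y-\frac1{1-\varepsilon}.
\]

Start from $\Y'=\Y$, where $y\geq\rho p^2$ because $p!\geq(p/\e)^p$. Repeat the deletion until $y<K/\varepsilon$. The number $\ell$ of steps is at least $(1-\varepsilon)(\rho p^2-K/\varepsilon)$. Let $v^s$ be a bijection deleted in step $s$, let $i_s$ be the row of the entry chosen in that step, and let $v^{\ell+1}$ be any survivor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qap}]
Part 2 follows from part 2 of Theorem~\ref{thm:labels} with $q=m$ and $t=\lceil\theta m\rceil$.

For part 1, fix $\varepsilon\in(0,1/4]$, put $c=\varepsilon^2/4$, and let $m$ be large in terms of $\varepsilon$. Let $\X\subseteq[m]^m$ be the set of permutations. Given a block formulation of order $k$ with $N\le2^{cm}$ blocks, let $S$ be the set from Lemma~\ref{lem:cover}. Thus $|S|\geq|\A|\,m!/N$.

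\emph{Step 1: a small set of rows modulo which few rows are stuck.}
By Lemma~\ref{lem:raise} and Jensen's inequality, for every ordering of the rows the average of $\sigma$ over $S$ is at most $\log_2(\e N)\le\varepsilon^2m/2$.

Choose uniformly at random a pair in $S$, a set $I$ of $s$ rows, and a row $i\notin I$. Let $\pi_s$ be the probability that row $i$ is stuck modulo $I$. Averaging over all orderings gives $\sum_{s=0}^{m-1}\pi_s\le\varepsilon^2m/2$. Hence $\pi_s\le\varepsilon/2$ for some $s\le\varepsilon m$.

We can therefore fix $I$ with $|I|\le\varepsilon m$ such that the average number of rows stuck modulo $I$ is at most $\varepsilon m/2$. By Markov's inequality, at least half of the pairs in $S$ have at most $\varepsilon m$ such rows.

\emph{Step 2: many permutations with common data.}
For each of these pairs $(a,w)$, choose a set $Q$ of exactly $\lfloor2\varepsilon m\rfloor$ rows that contains $I$ and all rows stuck modulo $I$. Put $p=m-\lfloor2\varepsilon m\rfloor\geq m/2$. Classify the pairs by the matrix $a$, the set $Q$, the restriction of $w$ to $Q$, and the value $a(w)$. The number of classes is at most
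\[
|\A|\cdot2^{h(2\varepsilon)m}\cdot\frac{m!}{p!}\cdot m^2,
\]
where $h$ is the binary entropy function. Since $2Nm^2\le2^{\varepsilon m}$ for large $m$, some class $\{a\}\times\Y$ satisfies
\[
|\Y|\geq\frac{p!}{2Nm^2\,2^{h(2\varepsilon)m}}\geq\rho^p\,p!,
\qquad\text{where }\rho:=2^{-2\varepsilon-2h(2\varepsilon)} .
\]

\emph{Step 3: the staircase.}
The members of $\Y$ agree on $Q$, so we may view them as bijections between two fixed sets of size $p$. Lemma~\ref{lem:perm} gives $v^1,\ldots,v^{\ell+1}\in\Y$ and rows $i_1,\ldots,i_\ell\notin Q$.

Row $i_s$ of $(a,v^s)$ is not stuck modulo $I$. Hence there is a pair $(a^s,v^s)\in S$ such that $a^s-a-E_{i_s,v^s_{i_s}}$ vanishes outside the rows in $I$. For $s<s'$, the permutations $v^s$ and $v^{s'}$ agree on $I$, differ in position $i_s$, and satisfy $a(v^s)=a(v^{s'})$. Thus $a^s(v^s)-a^s(v^{s'})=1$, and we have a staircase of length $\ell$ in $S$. Consequently,
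\[
k\geq\ell\geq(1-\varepsilon)\rho\,(1-2\varepsilon)^2m^2-m(3+\ln m)/\varepsilon .
\]
The coefficient of $m^2$ tends to one as $\varepsilon\to0$. Choose $\varepsilon$ so that it exceeds $1-\theta$, and then take $m_0$ large enough.
\end{proof}

\subsection{Comparison with earlier lower bounds}\label{sec:compare}

For $F=\{0,1\}^n$, Theorem~\ref{thm:binary} reads
\begin{equation}\label{eq:cube}
N\geq\frac{(3/2)^{(n-k)/2}}{\sqrt{\e}\;n}.
\end{equation}
The following earlier arguments also use squares of affine functions on the cube.

For $k=1$, sets lying between the correlation polytope and a small spectrahedron were studied by Braun, Fiorini, Pokutta and Steurer \cite{BFPS}. In this case the bound $(3/2)^n$ of Kaibel and Weltge \cite{KW} is stronger than \eqref{eq:cube}.

For general $k$, Fawzi and Parrilo \cite{FP} proved the bound
\[
(3^k-1)^{-(1-1/k)}\,(1-3^{-k})^{-n/k},
\]
and improved it to $(9/7)^{n/2}/\sqrt7$ for $k=2$. Their bound is at most a constant once $k\geq\log_3n$. The base of the exponential in \eqref{eq:cube} is larger for every fixed $k\geq2$.

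Song and Parrilo \cite{SP} proved that constant-factor approximations of the unit-trace section of $\Sym^n_+$ need $\exp(\Omega(\min\{\sqrt n,\,n/k\}))$ blocks. Their result tolerates approximation, while ours does not. On the other hand, their bound is only a constant for $k=\Omega(n)$, whereas \eqref{eq:cube} is exponential in $n$ for $k\le(1-\theta)n$ and any fixed $\theta>0$.

Averkov \cite{Averkov} showed, using Ramsey's theorem, that $\Sym^n_+$ cannot be represented by any finite number of smaller blocks. That argument needs arbitrarily many rank-one points in a fixed dimension. Theorem~\ref{thm:binary} is a quantitative counterpart for finite sets, where smaller blocks always suffice and only their number is in question.

Finally, lower bounds on the total size of SDP formulations of hard problems \cite{LRS,KL} concern a different question. Here the relaxation to be matched already has polynomial size.

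\section{Conclusion}

We studied valid formulations that are no weaker than an SDP relaxation for every quadratic objective. For binary programs with at least $2^{\dim P}/n^{O(1)}$ feasible points, the order produced by affine FR is within $O(\log n)$ of the best order attainable with polynomially many blocks. For quadratic assignment, it is asymptotically optimal unless exponentially many blocks are used. On these problems, a substantially smaller order with few blocks requires either a weaker relaxation or structure in the objective.

Two quantitative questions remain open. Branching saves one unit of order each time the number of blocks doubles, while Theorem~\ref{thm:binary} allows a rate of $3.42$; we do not know the exact constant. For quadratic assignment, we do not know whether polynomially many blocks can save more than $O(m\log m)$.

\begin{thebibliography}{99}

\bibitem{Averkov} G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3:128--151, 2019.

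\bibitem{Balas} E. Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.} 89:3--44, 1998.

\bibitem{BBCR} B. Barak, M. Braverman, X. Chen and A. Rao. How to compress interactive communication. \emph{SIAM J. Comput.} 42:1327--1363, 2013.

\bibitem{BW} J. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83:495--530, 1981.

\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.} 40:756--772, 2015.

\bibitem{Bregman} L. M. Br\`egman. Some properties of nonnegative matrices and their permanents. \emph{Soviet Math. Dokl.} 14:945--949, 1973.

\bibitem{Fawzi} H. Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.} 175:109--118, 2019.

\bibitem{FP} H. Fawzi and P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

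\bibitem{HSX} H. Hu, B. Smith and M. Xu. Face identification via polyhedral relaxations for binary programs: a comparison with factor-width partial facial reduction. arXiv:2608.15676, 2026.

\bibitem{HX} H. Hu and M. Xu. A primal approach to facial reduction for SDP relaxations of combinatorial optimization problems. arXiv:2607.26514, 2026.

\bibitem{HY} H. Hu and B. Yang. Affine facial reduction for semidefinite relaxations of binary and mixed-binary optimization problems. arXiv preprint, first posted February 2024.

\bibitem{KW} V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete Comput. Geom.} 53:397--401, 2015.

\bibitem{KL} P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{LRS} J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proc. STOC}, 2015.

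\bibitem{PP} F. Permenter and P. Parrilo. Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. \emph{Math. Program.} 171:1--54, 2018.

\bibitem{Saunderson} J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM J. Optim.} 30:1033--1047, 2020.

\bibitem{SP} D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.

\bibitem{WZ} H. Wolkowicz and Q. Zhao. Semidefinite programming relaxations for the graph partitioning problem. \emph{Discrete Appl. Math.} 96--97:461--479, 1999.

\bibitem{ZKRW} Q. Zhao, S. E. Karisch, F. Rendl and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. \emph{J. Comb. Optim.} 2:71--109, 1998.

\bibitem{ZPT} Y. Zhu, G. Pataki and Q. Tran-Dinh. Sieve-SDP: a simple facial reduction algorithm to preprocess semidefinite programs. \emph{Math. Program. Comput.} 11:503--586, 2019.

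\end{thebibliography}
\end{document}
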